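\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{policy}{Policy}

\begin{document}
\title{Sharp Regret Constants for Functional Sequential Treatment Allocation with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact asymptotic regret in a bandit problem where continuous covariates enter nonparametrically and treatments are ranked by a functional of the conditional outcome distribution. Outcomes follow an exponential family whose parameters are unknown functions of $d\geq2$ covariates. For almost every instance of smoothness $\gamma>2d/(d+1)$, in the sense of a Mat\'ern measure, every policy has expected regret at least $(C_R+o(1))n^{d/(2\gamma+d)}$, where $C_R$ is an explicit integral over the decision boundary. A single policy attains this bound without knowing $\gamma$. It also attains the optimal constant for the number of suboptimal assignments. Observing only the outcome of the assigned treatment multiplies the optimal regret by exactly $1+2\gamma/d$.
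\end{abstract}

\noindent\textbf{Keywords}: Sequential Treatment Allocation, Bandits with Covariates, Asymptotic Efficiency, Regression Discontinuity, Distributional Targets.

\section{Introduction}

A bandit policy can be judged by its worst case over a class of distributions, or by its regret at the one distribution that generates the data. Without covariates, the second question is answered by the theorem of \cite{LR}, which gives the leading constant of the smallest attainable regret. Related results exist for linear models with finitely many covariate values \citep{HLS}. When continuous covariates enter nonparametrically, the available theory is of the first kind and determines rates, cf.~\cite{RZ}, \cite{PR}, \cite{HKM}, \cite{GMW} and \cite{MC}. For Gaussian process models, \cite{KO} give upper bounds. The instance-dependent rates of \cite{PP} concern a continuum of arms rather than covariates.

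Our starting point is \cite{KPV}. They rank treatments by a general functional, such as a quantile or a welfare measure, and find the minimax rates of the regret and of the number of suboptimal assignments up to logarithmic factors. As they note, their only lower bound that applies to a fixed distribution concerns policies that ignore the covariates. It thus remains open how much a decision maker facing a given population must lose, how this depends on the functional, and which of the many rate-optimal policies is efficient.

The present article answers these questions for smooth instances. We prove matching lower and upper bounds, including constants, at almost every fixed instance. To our knowledge, these are the first sharp constants for a nonparametric bandit problem with covariates, even when the target is the mean. They have three consequences.

First, an efficient policy hardly experiments. Its own assignments create a regression discontinuity design \citep{HTV} along the decision boundary, and the regret is the accumulated error of the best estimator in that design. No exploration scheme improves on this. Secondly, bandit feedback has a universal price. With $d$ covariates and smoothness $\gamma$, the optimal regret is $1+2\gamma/d$ times that of a decision maker who sees all potential outcomes. Thirdly, the functional enters through a \emph{fractional} power of the Fisher information matrix. Efficiency therefore calls for different bandwidths for different features of the outcome distribution.

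Several ingredients are borrowed. In parametric models, \cite{W} and \cite{BBK} showed that covariates can make exploration unnecessary, and \cite{GZ} bounded regret from below by the error in estimating the boundary. Efficiency outside a null set goes back to \cite{LC} and, for cumulative losses, to \cite{Ri}. Our constant rests on the causal filtering formula of \cite{YJ}. The preliminary phases of our policy use the quadratic variations of \cite{IL} and a simplified version of the elimination scheme of \cite{HKM}. Estimating smoothness from an initial sample was proposed for self-similar instances by \cite{GMW}. The main new step is the lower bound, which shows that no adaptive design beats one-sided filtering and that this holds instance by instance.

Section~\ref{sec:setup} contains the framework and explains why a null set must be excluded. Section~\ref{sec:main} presents the policy and the optimality results. All proofs are in the appendices.

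\section{The setup and an impossibility result}\label{sec:setup}

Subjects $t=1,\dots,n$ arrive one at a time. Subject $t$ has covariates $X_t\in\X:=[0,1]^d$, where $d\ge2$, and potential outcomes $Y_{1,t},\dots,Y_{K,t}\in[a,b]$, where $K\geq2$. These vectors are i.i.d.\ over $t$. A policy $\pi$ selects a treatment $\pi_t$ as a measurable function of $n$, $X_t$, the past observations and external randomization. Only $Y_{\pi_t,t}$ is then observed. We write $\pi_t(x)$ for the treatment that would be selected if $X_t=x$. Treatment $i$ is evaluated at $x$ by $\mathsf T(F^i(\cdot,x))$, where $F^i(\cdot,x)$ is the conditional cdf of $Y_{i,t}$ given $X_t=x$. The next two assumptions are maintained throughout.

\begin{assumption}\label{as:p}
The covariates have a positive and Lipschitz continuous density $p$ on $\X$.
\end{assumption}

Let $J_0$ be a cdf on $[a,b]$. Let $\phi:[a,b]\to\R^k$ be bounded and measurable, with no nontrivial linear combination of its coordinates being $J_0$-a.s.\ constant. Put
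\[
dJ_\vartheta=e^{\vartheta'\phi-A(\vartheta)}dJ_0,\qquad I(\vartheta)=\nabla^2A(\vartheta),\qquad \mu(\vartheta)=\mathsf T(J_\vartheta),\qquad\vartheta\in\R^k,
\]
where $A$ is the normalizing function. The Fisher information $I$ is bounded and positive definite.

\begin{assumption}\label{as:T}
We have $F^i(\cdot,x)=J_{\theta_i(x)}$ for functions $\theta_i:\X\to\R^k$. The map $\mu$ is twice continuously differentiable and its gradient does not vanish.
\end{assumption}

The family and the functional are known, whereas $p$ and the \emph{instance} $\theta=(\theta_1,\dots,\theta_K)$ are not. If $J_0$ is supported on $k+1$ points, the family consists of all distributions with that support. If $\phi_1(y)=y$, then $\partial J_\vartheta(y)/\partial\vartheta_1<0$ whenever $0<J_0(y)<1$. The condition on $\mu$ then holds for the mean and for Gini welfare. It also holds for quantiles and trimmed means if, in addition, $\phi$ is smooth and $J_0$ has a smooth positive density.

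Write $\Delta_{ij}=\mu(\theta_i)-\mu(\theta_j)$, and let $\Delta_i=\max_j\Delta_{ji}$ be the loss from treatment $i$. The two criteria of \cite{KPV} are the regret and the number of suboptimal assignments,
\[
R_n(\pi)=\sum_{t=1}^n\Delta_{\pi_t}(X_t),\qquad S_n(\pi)=\sum_{t=1}^n\mathbf 1\{\Delta_{\pi_t}(X_t)>0\}.
\]

The bound of Lai and Robbins holds at every instance once policies are required to do well at all other instances. No polynomial lower bound of that form is possible here. Throughout, let $\ell=\lceil\exp(\sqrt{\log n})\rceil$, which is $n^{o(1)}$ but grows faster than any power of $\log n$.

\begin{theorem}\label{thm:hodges}
For every policy $\pi$ and every Lipschitz instance $\theta^0$, there is a policy $\pi'$ such that $\E_{\theta^0}R_n(\pi')=O(\ell)$, and $\E_\theta R_n(\pi')\le\E_\theta R_n(\pi)+O(\ell)$ for every Lipschitz instance $\theta$. The same holds for $S_n$.
\end{theorem}

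This is the superefficiency phenomenon of Hodges. As in parametric statistics, we deal with it by excluding a null set. We use the standard Gaussian measures on functions of a given smoothness \citep{St}.

\begin{assumption}\label{as:Pi}
Under $\Pi$, the $Kk$ coordinates of $\theta$ are independent centered Gaussian fields with covariance
\[
(x,y)\mapsto(2\pi)^{-d}\int_{\R^d}e^{\mathrm i\omega'(x-y)}\,\varsigma\,(\tau^2+\|\omega\|^2)^{-\gamma-d/2}\,d\omega,
\]
where $\varsigma,\tau>0$ and $\gamma>2d/(d+1)$.
\end{assumption}

Every $\gamma\ge2$ is allowed in every dimension. Almost every instance is H\"older smooth of each order below $\gamma$, and the support of $\Pi$ contains all continuous instances. By the Cameron--Martin theorem, adding a smooth trend to $\theta$ does not change the null sets. The measure $\Pi$ only defines these null sets: the expectations in our theorems are taken at a fixed $\theta$.

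We now define the constants. With $V_d$ the volume of the unit ball, put
\begin{equation}\label{eq:v}
\beta=2\gamma+d,\qquad\rho=\frac d\beta,\qquad v=v(\gamma)=(2\pi)^{-d}\int_{\R^d}\log(1+\|\omega\|^{-\beta})\,d\omega=\frac{\pi V_d}{(2\pi)^d\sin(\pi\rho)}.
\end{equation}
The decision boundary $\Gamma$ is the set of $x$ at which exactly two treatments are optimal. If these are $i$ and $j$, let
\begin{align}
\sigma^2(x)&=v\,\varsigma^\rho p(x)^{\rho-1}\sum_{l\in\{i,j\}}\nabla\mu(\theta_l(x))'\,I(\theta_l(x))^{\rho-1}\,\nabla\mu(\theta_l(x)),\label{eq:sigma}\\
\nu(dx)&=\frac{p(x)}{\|\nabla\Delta_{ij}(x)\|}\,\mathcal H^{d-1}(dx),\notag
\end{align}
where $\mathcal H^{d-1}$ is surface measure. Finally, set
\[
C_R(\theta)=\frac1{2\rho}\int_\Gamma\sigma^2\,d\nu,\qquad C_S(\theta)=\frac2{1+\rho}\sqrt{\frac2\pi}\int_\Gamma\sigma\,d\nu .
\]
For almost every instance these constants are finite, and they are positive whenever $\Gamma\ne\emptyset$ (cf.~Lemmas~\ref{lem:generic} and~\ref{lem:geom}).

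\section{The regression discontinuity policy}\label{sec:main}

Near $\Gamma$, a good policy observes each treatment on one side of the boundary only. It must therefore extrapolate. Fix an integer $M\ge2$. A \emph{one-sided kernel} is a smooth function $\kappa$ with the following properties: it has compact support in $\{u\in\R^d:u_1>0\}$; it is invariant under orthogonal maps fixing the first unit vector; and $\int\kappa P=P(0)$ for all polynomials $P$ of degree at most $M^2$. With $\hat\kappa(\omega)=\int\kappa(u)e^{-\mathrm i\omega'u}du$, its risk is
\[
\mathcal E_\gamma(\kappa)=\int\kappa^2+(2\pi)^{-d}\int|1-\hat\kappa(\omega)|^2\|\omega\|^{-\beta}d\omega .
\]
The risk is continuous in $\gamma\in[1,M]$. By Lemma~\ref{lem:filter} and compactness, we can thus fix a finite set $\mathcal K_M$ of one-sided kernels such that $\min_{\kappa\in\mathcal K_M}\mathcal E_\gamma(\kappa)<(1+1/M)v(\gamma)$ on $[1,M]$.

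For a unit vector $e$ and $w>0$, let $\kappa_{e,w}(u)=w^{-d}\kappa(Ou/w)$, where $O$ is orthogonal and maps $e$ to the first unit vector. Given a time $t$, a density value $p$, and a positive definite matrix $I$ with eigenvalues $\lambda_l$ and orthonormal eigenvectors $z_l$, define the matrix kernel
\begin{equation}\label{eq:W}
\W(u)=\sum_{l=1}^k\kappa_{e,w_l}(u)\,z_lz_l',\qquad w_l=(\varsigma\,t\,p\,\lambda_l)^{-1/\beta}.
\end{equation}
Below, $B(x,r)$ is a Euclidean ball. A quantity that is not well defined, such as a non-unique least squares fit, is replaced by a fixed default.

\begin{policy}[The policy $\pi^M$]\leavevmode
\begin{enumerate}
\item \emph{Smoothness.} Give treatment 1 to the first $\ell$ subjects. Split $\X$ into $\lceil\ell^{1/(d+2)}\rceil^d$ equal cubes. On each cube, let $\check\theta$ be the first coordinate of $(\nabla A)^{-1}$ evaluated at the average of $\phi(Y)$ in that cube. Let $Q(\delta)$ be the mean square over $[0,1/2]^d$ of the difference of order $M+1$ of $\check\theta$, with step $\delta$ along the first axis. For $\delta=\exp(-(\log n)^{1/4})$, let $\hat\gamma$ be the point of $[1,M]$ closest to $\frac12\log_2(Q(2\delta)/Q(\delta))$, and put
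\[
\hat\varsigma=\frac{Q(\delta)}{\delta^{2\hat\gamma}\chi(\hat\gamma)},\qquad\chi(\gamma)=(2\pi)^{-d}\int|e^{\mathrm i\omega_1}-1|^{2M+2}\|\omega\|^{-2\gamma-d}d\omega .
\]
Choose $\kappa\in\mathcal K_M$ to minimize $\mathcal E_{\hat\gamma}$.

\item \emph{Localization.} Initially all treatments are active at every $x$. Run stages of sizes $N=2\ell,4\ell,8\ell,\dots$ as long as $N\le n/\ell$. In the first stage, assign the treatments in turn. In later stages, assign the smallest treatment that is active at $X_t$. At the end of a stage, put $r=N^{-1/(2\hat\gamma+d)}$ and $\eta=r^{\hat\gamma}\log^2n$. For each $x$ and each active $i$, let $P_{i,x}$ be the least squares polynomial of degree at most $M^2$ for $\phi(Y)$, based on the subjects of this stage in $B(x,r)$ who received $i$. Put $\tilde\theta_i(x)=(\nabla A)^{-1}(P_{i,x}(x))$. Deactivate $i$ at $x$ if $\mu(\tilde\theta_i(x))<\mu(\tilde\theta_j(x))-2\eta$ for some active $j$.

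\item \emph{Extrapolation.} Let $n_1$ be the number of subjects treated so far, and keep the quantities of the last stage. Let $\tilde p(x)$ be the fraction of that stage's covariates in $B(x,r)$, divided by $V_dr^d$. Suppose that $t>n_1\log n$ and that exactly two treatments $i,j$ are active at $x=X_t$. Compute
\begin{equation}\label{eq:est}
\hat\mu_i=\mu(\tilde\theta_i(x))+\frac{\nabla\mu(\tilde\theta_i(x))'I(\tilde\theta_i(x))^{-1}}{(t-1-n_1)\,\tilde p(x)}\sum_{\substack{n_1<s<t\\ \pi_s=i}}\tilde\W_i(X_s-x)\big[\phi(Y_{i,s})-P_{i,x}(X_s)\big].
\end{equation}
Here $\tilde\W_i$ is \eqref{eq:W} with $\hat\gamma$, $\hat\varsigma$, $\tilde p(x)$ and $I(\tilde\theta_i(x))$, and with $e$ the direction of the gradient at $x$ of $\mu\circ(\nabla A)^{-1}\circ P_{i,x}-\mu\circ(\nabla A)^{-1}\circ P_{j,x}$. Compute $\hat\mu_j$ symmetrically, and assign the treatment with the larger value. In all other cases, assign the smallest active treatment.
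\end{enumerate}
\end{policy}

Only the first $3\ell=n^{o(1)}$ assignments are forced.

\subsection{Upper bounds and matching pointwise lower bounds}

\begin{theorem}\label{thm:upper}
There is a sequence $M(n)\to\infty$, depending only on $d$, $K$, the family and $\mathsf T$, such that $\bar\pi=\pi^{M(n)}$ has the following property. For every $p$, every $\Pi$ as in Assumption~\ref{as:Pi}, and $\Pi$-almost every $\theta$,
\[
\limsup_{n\to\infty}\frac{\E_\theta R_n(\bar\pi)}{n^{\rho}}\le C_R(\theta)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\E_\theta S_n(\bar\pi)}{n^{(1+\rho)/2}}\le C_S(\theta).
\]
For fixed $M\ge\gamma$, the policy $\pi^M$ satisfies these bounds with an additional factor $1+1/M$.
\end{theorem}

The next theorem shows that neither constant can be improved. It imposes no consistency requirement on the policy.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:Pi} holds. Let $\pi$ be any policy, possibly depending on $p$ and $\Pi$. Then, for $\Pi$-almost every $\theta$,
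\[
\liminf_{n\to\infty}\frac{\E_\theta R_n(\pi)}{n^{\rho}}\ge C_R(\theta)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\E_\theta S_n(\pi)}{n^{(1+\rho)/2}}\ge C_S(\theta).
\]
\end{theorem}

Hence both limits exist for $\bar\pi$. In particular, welfare and the number of wrongly treated subjects are not in conflict, even at the level of constants. The exponents are those in \cite{KPV} with the margin parameter set to one, and the first is the minimax exponent of \cite{HKM} for that margin parameter. Since Theorem~\ref{thm:upper} is pointwise, it does not contradict the impossibility of minimax adaptation in \cite{GMW}. It also gives no worst-case guarantee for $\bar\pi$.

The reason that exploration does not help is as follows. At time $t$, the relevant bandwidth is $h=t^{-1/\beta}$. The boundary consists of about $h^{1-d}$ patches of that size, and improving the estimate on one patch takes about $h^{-2\gamma}$ observations from the wrong side. A policy that is competitive under either criterion can afford at most about $h^{-\gamma-1}$ of them per patch. This is negligible because $\gamma>1$. The error in estimating $\Delta_{ij}(x)$ is then at best Gaussian with standard deviation $\sigma(x)h^\gamma$. To turn this into a statement about individual instances, we use that the posterior is log-concave under every adaptive design, so that the error integrated over $\Gamma$ concentrates.

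\begin{remark}[The role of the functional]
Write $g=\nabla\mu$. The Cram\'er--Rao variance of the functional is $g'I^{-1}g$, whereas \eqref{eq:sigma} contains $g'I^{\rho-1}g$. If all bandwidths in \eqref{eq:W} are forced to be equal, the calculation leading to \eqref{eq:total} gives at best $\|g\|^{2\rho}(g'I^{-1}g)^{1-\rho}$ instead. By Jensen's inequality, this is strictly larger unless $g$ is an eigenvector of $I$.
\end{remark}

\subsection{The price of bandit feedback}

Consider now a decision maker who observes $Y_{1,t},\dots,Y_{K,t}$ after each assignment. For this benchmark, we take the potential outcomes to be independent given $X_t$.

\begin{theorem}\label{thm:full}
With full information, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\rho\,C_R$ and $\sqrt\rho\,C_S$ in place of $C_R$ and $C_S$. The upper bounds are attained by using kernels without the half-space restriction and dropping the condition $\pi_s=i$ in \eqref{eq:est}.
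\end{theorem}

Thus, at almost every instance with $\Gamma\neq\emptyset$, bandit feedback multiplies the optimal regret by
\[
1/\rho=1+2\gamma/d,
\]
and the optimal number of suboptimal assignments by the square root of this number. The factor does not depend on the instance, the functional, the outcome family, the covariate density or $K$. It can be understood through an identity of \cite{GSV}: the causal filtering error at signal-to-noise ratio $s$ is the average over $[0,s]$ of the non-causal error. Here the latter is proportional to $s^{\rho-1}$.

\section{Conclusion}

We have obtained a counterpart of the Lai--Robbins theorem for functional treatment allocation with nonparametric covariate effects. The optimal constants are those of a regression discontinuity problem on the decision boundary, and one policy attains them for all admissible smoothness levels. Our results do not cover rough instances. For $\gamma\le1$, the counting argument above no longer makes exploration negligible, and the optimal constant is unknown.

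\appendix

\section{Auxiliary results}

Throughout, $Z$ is standard normal and $h_t=t^{-1/\beta}$. For $q\in\{1,2\}$, put
\[
\Lambda_t=\int_\X\Delta_{\pi_t(y)}(y)^{q-1}\mathbf 1\{\Delta_{\pi_t(y)}(y)>0\}\,p(y)\,dy,\qquad \mathcal L_n=\sum_{t=1}^n\E_\theta\Lambda_t,
\]
\[
c_q(\theta)=\frac{\E|Z|^q}q\int_\Gamma\sigma^qd\nu,\qquad H_n=\sum_{t=1}^nh_t^{q\gamma}.
\]
For $q=2$ we have $\mathcal L_n=\E_\theta R_n$ and $H_n\sim n^\rho/\rho$. For $q=1$ we have $\mathcal L_n=\E_\theta S_n$ and $H_n\sim2n^{(1+\rho)/2}/(1+\rho)$. The theorems therefore compare $\mathcal L_n/H_n$ with $c_q(\theta)$.

Let $L$ be an integer. Call $(p,\gamma,\varsigma,\tau)$ \emph{$L$-admissible} if $p,\varsigma,\tau\in[1/L,L]$, the Lipschitz constant of $p$ is at most $L$, and $4/3+1/L\le\gamma\le L$. Since $2d/(d+1)\ge4/3$, our assumptions imply admissibility for large $L$. Call $\theta$ \emph{$L$-regular} if its H\"older norm satisfies $\|\theta\|_{C^{4/3}(\X)}\le L$ and
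\begin{equation}\label{eq:reg}
\sum_{j\in\mathcal J}\Delta_{ij}(x)^2+\sum_{l=1}^dx_l(1-x_l)\Big(\sum_{j\in\mathcal J}\alpha_j\partial_l\Delta_{ij}(x)\Big)^2\ge\frac1L
\end{equation}
for all $x\in\X$, all $i$, all nonempty sets of treatments $\mathcal J\not\ni i$, and all unit vectors $\alpha\in\R^{\mathcal J}$.

Constants $c,C>0$ may change from line to line. They depend only on $d,K,L,M$, the family, $\mathsf T$, and $\eps$ where it occurs. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in everything else. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$.

\subsection{Filtering and dispersion}

The first lemma is a half-space version of the formula of \cite{YJ}.

\begin{lemma}\label{lem:filter}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] There is a $g\in C_c^\infty(\R^d)$ with $g(0)=1$ and $(2\pi)^{-d}\int\|\omega\|^\beta|\hat g|^2+\int_{u_1>0}g^2\le(1+\eps)/v$.
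\item[(b)] There is a one-sided kernel with $\mathcal E_\gamma(\kappa)\le(1+\eps)v$.
\end{enumerate}
Both statements remain true if the half-space is replaced by $\R^d$ and $v$ by $\rho v$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be even, bounded and integrable, and put $\mathcal E(\kappa;f)=\int\kappa^2+(2\pi)^{-d}\int|1-\hat\kappa|^2f$. Multiply the inverse Fourier transform of $\log(1+f)$ by $\mathbf 1\{u_1>0\}$, and let $\psi$ be the Fourier transform of the product. Then $2\operatorname{Re}\psi=\log(1+f)$. As a function of $\omega_1$, for almost all values of the other coordinates, $\psi$ lies in the Hardy space $H^2$ of the lower half-plane. Its real part there is a Poisson integral, hence nonnegative and bounded. It follows that $1-e^{-\psi}$ and $e^\psi-1$ lie in $H^2$, and that $1-e^{-\psi}-\psi$ lies in $H^1$ and so integrates to zero.

By the Paley--Wiener theorem, $\hat\kappa=1-e^{-\psi}$ defines a real $\kappa\in L^2$ that vanishes on $\{u_1<0\}$. Since $|1-\hat\kappa|^2=1/(1+f)$, we have $|\hat\kappa|^2+|1-\hat\kappa|^2f=2\operatorname{Re}\hat\kappa$. Therefore
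\begin{equation}\label{eq:YJ}
\mathcal E(\kappa;f)=(2\pi)^{-d}\int2\operatorname{Re}\psi=(2\pi)^{-d}\int\log(1+f)=:v_f.
\end{equation}

(a) Take $f=(\delta^2+\|\omega\|^2)^{-\beta/2}$ and $\hat g=f(1-\hat\kappa)$. Then $\hat g-\hat\kappa=\overline{e^\psi-1}$, so $g=\kappa$ on $\{u_1>0\}$. Consequently,
\[
(2\pi)^{-d}\int\frac{|\hat g|^2}f+\int_{u_1>0}g^2=v_f,\qquad g(0)=\int g\kappa+(2\pi)^{-d}\int\hat g\,\overline{(1-\hat\kappa)}=v_f .
\]
Now divide $g$ by $v_f$ and use $\|\omega\|^\beta\le1/f$. The claim follows because $v_f\uparrow v$ as $\delta\downarrow0$, and $C_c^\infty$ is dense in the Sobolev space of order $\beta/2>d/2$.

(b) Choose $\kappa_0\in C_c^\infty(\{u_1>0\})$ that reproduces polynomials up to degree $\max(M^2,\lceil\beta\rceil)$. For $R>0$, the function
\[
f_R(\omega)=|1-\hat\kappa_0(R\omega)|^2\|\omega\|^{-\beta}+\eps^{-1}|\hat\kappa_0(R\omega)|^2
\]
is even, bounded and integrable. Dominated convergence and $\log(1+x+y)\le\log(1+x)+y$ give $\limsup_{R\to\infty}v_{f_R}\le v$. By \eqref{eq:YJ} and density in $L^2$, we find $R$ and $\kappa_1\in C_c^\infty(\{u_1>0\})$ with $\mathcal E(\kappa_1;f_R)\le(1+\eps)v$. Define $\kappa$ by $1-\hat\kappa(\omega)=(1-\hat\kappa_1(\omega))(1-\hat\kappa_0(R\omega))$. It lies in $C_c^\infty(\{u_1>0\})$ and reproduces the required polynomials. From $\hat\kappa=\hat\kappa_1+\hat\kappa_0(R\,\cdot)(1-\hat\kappa_1)$ we get $\mathcal E_\gamma(\kappa)\le(1+\eps)\mathcal E(\kappa_1;f_R)$. Averaging over the orthogonal maps that fix the first unit vector does not increase the convex functional $\mathcal E_\gamma$. As $\eps$ is arbitrary, (b) follows.

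On $\R^d$, use $\hat\kappa=\hat g=f/(1+f)$ and replace $\log(1+f)$ by $f/(1+f)$ throughout. Integration by parts gives
\[
\int_0^\infty r^{d-1}\log(1+r^{-\beta})\,dr=\frac1\rho\int_0^\infty\frac{r^{d-1}}{1+r^\beta}\,dr=\frac{\pi}{d\sin(\pi\rho)},
\]
which yields the factor $\rho$ and the last equality in \eqref{eq:v}.
\end{proof}

\begin{lemma}\label{lem:disp}
For $0<c<C$ and $\eps>0$ there is a $\delta>0$ with the following property. If $\xi$ has density $e^{-V}$, where $c\le V''\le C$ and $\E(V''(\xi)-1)_+\le\delta$, then $\E|\xi-z|^q\ge(1-\eps)\E|Z|^q$ for all $z\in\R$ and $q\in\{1,2\}$.
\end{lemma}

\begin{proof}
Suppose first that $V'$ is nondecreasing and $1$-Lipschitz. Let $F$ and $\Phi$ be the cdfs of $\xi$ and $Z$, and let $T=\Phi^{-1}\circ F$. Fix $x$ and put $y=V'(x)$. Integrating the bound $V(x+u)\le V(x)+yu+u^2/2$ gives
\[
F'(x)\le F(x)\frac{\Phi'(y)}{\Phi(y)}\qquad\text{and}\qquad F'(x)\le(1-F(x))\frac{\Phi'(y)}{1-\Phi(y)}.
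\]
The first ratio decreases in $y$ and the second increases. Use the first bound if $T(x)\le y$ and the second otherwise. This gives $F'(x)\le\Phi'(T(x))$, that is, $T'\le1$. Hence $\E|\xi-z|^q\ge\E|Z-T(z)|^q\ge\E|Z|^q$.

If the lemma were false, there would be counterexamples $V_m$ with $\delta\to0$, translated to have their minimum at zero. Their densities have a common Gaussian envelope and are uniformly bounded below on compact sets. A subsequence thus converges locally in $C^1$ to a $V$ of the type just treated, and the values $\inf_z\E|\xi-z|^q$ converge as well. This is a contradiction.
\end{proof}

\subsection{The decision boundary}

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{as:Pi}, almost every $\theta$ is $L$-regular for some $L$.
\end{lemma}

\begin{proof}
Fix $s$ with $2d/(d+1)<s<\min(\gamma,2)$. Almost surely $\theta\in C^s$. By compactness, it suffices to show for each $R$ that, almost surely on $\{\|\theta\|_{C^s}\le R\}$, the left side of \eqref{eq:reg} has no zero.

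Suppose it vanishes at $(x,\alpha)$, where $x$ is in the relative interior of a face of $\X$ of dimension $d'\in\{0,\dots,d\}$. Let $m=|\mathcal J|$ and $\Delta=(\Delta_{ij})_{j\in\mathcal J}$. Take a $\delta$-net of the face and a $\delta^{s-1}$-net of the unit sphere in $\R^m$. At the nearest net points $(y,\tilde\alpha)$, we have $\Delta(y)=O(\delta)$ and $\tilde\alpha'\Delta(y)=O(\delta^s)$, and the $d'$ tangential derivatives of $\tilde\alpha'\Delta$ are $O(\delta^{s-1})$.

The Gaussian vectors $\theta(y)$ and $D\theta(y)$ are independent and nondegenerate, and $\|\nabla\mu\|$ is bounded below on compact sets. For given $(y,\tilde\alpha)$, the event just described therefore has probability $O(\delta^{m-1+s+d'(s-1)})$ on $\{\|\theta(y)\|\le R\}$. There are $O(\delta^{-d'-(m-1)(s-1)})$ pairs. The total probability is $O(\delta^{s-d(2-s)})$, which tends to zero with $\delta$.
\end{proof}

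\begin{lemma}\label{lem:geom}
Let $\theta$ be $L$-regular, let $i\ne j$, and let $0<\eta\le r\le c$.
\begin{enumerate}
\item[(a)] The set $\{|\Delta_{ij}|\le\eta\}$ has volume at most $C\eta$. The part of it that is within $r$ of $\partial\X$, or on which $|\Delta_{il}|\le r$ for a third treatment $l$, has volume at most $C\eta r$. Any ball of radius $R$ meets $\{\Delta_{ij}=0\}$ in a set of surface measure at most $CR^{d-1}$.
\item[(b)] If $\Delta_i(x)\le cr$, then $B(x,r)\cap\X$ contains a ball of radius $cr$ on which $\Delta_{il}\ge cr$ for all $l\ne i$.
\item[(c)] There is a bijection $(x,u)\mapsto x_u$ from $\{\Delta_{ij}=0\}\times[-\eta,\eta]$ onto $\{|\Delta_{ij}|\le\eta\}$ with $\Delta_{ij}(x_u)=u$ and $\|x_u-x\|\le C|u|$. In these coordinates, uniformly as $\eta\to0$,
\[
p(y)\,dy=(1+o(1))\,p(x)\|\nabla\Delta_{ij}(x)\|^{-1}\,du\,\mathcal H^{d-1}(dx).
\]
\item[(d)] The map $c_q$ is uniformly continuous in the supremum norm on the set of $L$-regular instances.
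\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:reg} and the H\"older continuity of the gradients, $\{|\Delta_{ij}|\le c\}$ is covered by boundedly many subcubes, on each of which some coordinate $m$ satisfies $x_m\in[c,1-c]$ and $|\partial_m\Delta_{ij}|\ge c$. On such a subcube the zero set is a Lipschitz graph. Integrating first over $x_m$ gives the volume bounds that do not involve $l$. Where $|\Delta_{il}|$ is also small, \eqref{eq:reg} shows that $\Delta_{ij}$, $\Delta_{il}$ and $d-2$ of the coordinates form a bi-Lipschitz chart on small subcubes. This gives the remaining bound.

(b) Let $\mathcal J=\{l\ne i:\Delta_{il}(x)^2\le1/(2KL)\}$. Treatments outside $\mathcal J\cup\{i\}$ are worse than $i$ by a constant near $x$, so we may assume $\mathcal J\neq\emptyset$. Let $G$ be the Jacobian of $(\Delta_{il})_{l\in\mathcal J}$ at $x$, and let $\Omega=\operatorname{diag}(x_m(1-x_m))$. By \eqref{eq:reg}, the vector $z=\Omega G'(G\Omega G')^{-1}(1,\dots,1)'$ satisfies $|z_m|\le Cx_m(1-x_m)$ and $Gz=(1,\dots,1)'$. For a small constant $c_1$, the point $x+c_1rz$ thus lies in $\X\cap B(x,r/2)$, and there $\Delta_{il}\ge c_1r/2-\Delta_i(x)$ for $l\in\mathcal J$. A small ball in $\X$ near this point has the required property.

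(c) Consider the vector field with coordinates $x_m(1-x_m)\psi_m(x)$, where $\psi$ is a mollification of $\nabla\Delta_{ij}$ at a small fixed scale. Its flow preserves $\X$. By \eqref{eq:reg}, $\Delta_{ij}$ increases along the flow at rate at least $c$ on $\{|\Delta_{ij}|\le c\}$. Let $x_u$ be the point at level $u$ on the orbit of $x$. Over the relevant times, which are $O(\eta)$, the flow has Jacobian $1+o(1)$ and the rate changes by a factor $1+o(1)$. The formula follows by a change of variables.

(d) By (a) and (c), the part of $\{\Delta_{ij}=0\}$ on which $|\Delta_{il}|\le r$ for a third $l$ has surface measure $O(r)$. By (c), $c_q(\theta)$ is therefore a uniform limit of volume integrals of continuous functions of $(x,\theta(x))$. Each of these is uniformly continuous in $\theta$.
\end{proof}

\subsection{Gaussian fields}

We use three standard results; see \cite{GN} for the first two.
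\begin{itemize}
\item[(G1)] Let a centered Gaussian field, indexed by a bounded subset of a fixed Euclidean space, have variances at most $s^2$ and be $sn^C$-Lipschitz in $L^2$. Then its supremum norm is at most $s\log n$ w.o.p. This follows from the inequalities of Dudley and Borell.
\item[(G2)] Let $F\geq0$ be a continuous function of a Gaussian field that is $\lambda$-Lipschitz with respect to shifts in the Cameron--Martin norm. Then $\operatorname{Var}F\le\lambda^2$ and $\P(|F-\E F|>z\lambda)\le2e^{-z^2/2}$. Hence $|F-(\E F^q)^{1/q}|\le2\lambda\log n$ w.o.p.\ for $q\in\{1,2\}$.
\item[(G3)] A probability measure on $\R^m$ with a log-concave density relative to the standard Gaussian measure is the image of that measure under a $1$-Lipschitz map \citep{Ca}.
\end{itemize}

Regard $\theta$ as a field on $\R^d$, and put
\[
\bar h=\ell h_n,\qquad\bar\eta=\bar h^\gamma\log^2n .
\]
For large $n$, the function $\varsigma(\bar h^{-2}+\|\omega\|^2)^{-\beta/2}$ is smaller than the spectral density in Assumption~\ref{as:Pi}. We can thus write
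\[
\theta=\theta^\circ+\zeta,
\]
where $\theta^\circ$ and $\zeta$ are independent stationary Gaussian fields and the coordinates of $\zeta$ are independent with this smaller spectral density. Let $\HH$ be the Cameron--Martin space of $\zeta$. A superscript $\circ$ marks objects computed from $\theta^\circ$. For $n/\ell\le t\le n$ we shall often use
\begin{equation}\label{eq:scales}
h_n\le h_t\le\bar h/\sqrt\ell,\qquad\bar h=h_tn^{o(1)},\qquad\bar\eta=h_t^\gamma n^{o(1)}\le h_tn^{-c}.
\end{equation}
For $x\in\Gamma^\circ$ with optimal treatments $i<j$, and a function $g=(g_1,\dots,g_K)$, put
\[
D_x(g)=\nabla\mu(\theta_i^\circ(x))'g_i(x)-\nabla\mu(\theta_j^\circ(x))'g_j(x).
\]
From now on, $x_u$ refers to Lemma~\ref{lem:geom}(c) applied to $\Delta^\circ_{ij}$.

\begin{lemma}\label{lem:gauss}
Let the parameters be $L$-admissible and, in (b) and (c), let $\gamma\le M$. Statements (a)--(c) hold w.o.p.
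\begin{enumerate}
\item[(a)] On $[-1,2]^d$ we have $\|\zeta\|_{C^s}\le C\bar h^{\gamma-s}\log n$ for $s\in\{0,1,4/3\}$. On this event, for large $n$, $\theta^\circ$ is $2L$-regular if $\theta$ is $L$-regular. If $\theta^\circ$ is $2L$-regular, then also
\begin{equation}\label{eq:lin}
\Delta_{ij}(x_u)=u+D_x(\zeta)+O(h_n^\gamma n^{-c})\qquad\text{for }x\in\Gamma^\circ,\ |u|\le\bar\eta .
\end{equation}
\item[(b)] For all $x\in\X$ and $r\in[1/n,1]$, the field $\theta$ is within $Cr^\gamma\log n$ of a polynomial of degree at most $M$ on $B(x,r)$.
\item[(c)] We have $\int\kappa_{e,w}(u)\theta^\circ(x+u)du-\theta^\circ(x)=o(w^\gamma)$ uniformly in $x\in\X$, $e$, $\kappa\in\mathcal K_M$ and $1/n\le w\le C\bar h/\sqrt\ell$.
\item[(d)] If $\theta^\circ$ is $2L$-regular, then $\int_{\Gamma^\circ}\|g(x+u)\|^2\nu^\circ(dx)\le h_n^{2\gamma}n^{-c}\|g\|_\HH^2$ for all $g\in\HH$, all $u\in\R^d$ and large $n$.
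\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field $\zeta$ has the law of $\bar h^\gamma G(\cdot/\bar h)$, where $G$ is a Mat\'ern field with $\tau=1$. The $C^{4/3}$-norm of $G$ on a unit cube has Gaussian tails, so a union bound gives the norm estimates. Regularity of $\theta^\circ$ follows because $\|\zeta\|_{C^{4/3}}\to0$. By Taylor's formula, the error in \eqref{eq:lin} is $O(\|\zeta\|_{C^0}^2+\bar\eta\|\zeta\|_{C^1})$.

(b) Subtract from $\theta$ its $L^2(B(x,r))$-projection on the polynomials of degree at most $M$. At each point of the ball, the residual has variance at most $Cr^{2\gamma}\int\min(1,\|\omega\|^{2M+2})\|\omega\|^{-\beta}d\omega\le Cr^{2\gamma}$. Divide by $r^\gamma$ and apply (G1).

(c) The spectral density of $\theta^\circ$ is at most $C\|\omega\|^{-\beta}\min(1,\|\bar h\omega\|^{-2})\le C\bar h^{-1}\|\omega\|^{-\beta-1}$. The quantity in question therefore has variance at most $Cw^{2\gamma+1}/\bar h\le Cw^{2\gamma}/\sqrt\ell$. Apply (G1) again.

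(d) The squared norm of the restriction map from $\HH$ to $L^2(\nu^\circ)$ equals the norm of the covariance operator of $\zeta$ on $L^2(\nu^\circ)$. The covariance is at most $C\bar h^{2\gamma}e^{-c\|x-y\|/\bar h}$. By Schur's test and Lemma~\ref{lem:geom}(a), the norm is at most $C\bar h^{2\gamma+d-1}$. Now use $d\ge2$, \eqref{eq:scales} and translation invariance of $\|\cdot\|_\HH$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:setup}}\label{app:hodges}

\subsection*{Proof of Theorem~\ref{thm:hodges}}

Give each treatment to $\ell$ subjects, and estimate all coordinates of $\theta$ by the histogram in Phase~1. Each cube contains at least $c\ell^{2/(d+2)}$ observations per treatment w.o.p. By Hoeffding's inequality, the estimate of a fixed Lipschitz instance thus has uniform error $O(\ell^{-1/(d+2)}\log n)$ w.o.p.

If the estimate is within $\ell^{-1/(d+2)}\log^2n$ of $\theta^0$, let $\pi'$ continue with the optimal assignments for $\theta^0$. Otherwise, let it start $\pi$ with horizon $n$ on the remaining subjects. The first case occurs w.o.p.\ under $\theta^0$, and the second w.o.p.\ under any other fixed Lipschitz instance. \qed

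\section{Proofs of results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $M$, $L$ and $q$, and take $L$-admissible parameters with $\gamma\le M$. We show that, w.o.p.\ under $\Pi$, an $L$-regular $\theta$ satisfies
\begin{equation}\label{eq:goal}
\mathcal L_n\le\big((1+1/M)c_q(\theta)+o(1)\big)H_n
\end{equation}
for the policy $\pi^M$. We may assume the events of Lemma~\ref{lem:gauss}. Given $\theta$, we may also assume any event about the data that holds w.o.p., since the loss per subject is bounded.

\medskip\noindent\textbf{Step 1: The smoothness estimates.} Let $Q_0(\delta)$ be $Q(\delta)$ computed from the true first coordinate of $\theta_1$. We have
\[
0\le\|\omega\|^{-\beta}-(\delta^2\tau^2+\|\omega\|^2)^{-\beta/2}\le C\delta\|\omega\|^{-\beta-1},
\]
so a change of variables gives $\E Q_0(\delta)=\varsigma\delta^{2\gamma}(\chi(\gamma)+O(\delta))$. By Plancherel's theorem, the squared Cameron--Martin Lipschitz constant of $\sqrt{Q_0(\delta)}$ is at most
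\[
C\sup_\omega\min(1,\|\delta\omega\|)^{2M+2}(\tau^2+\|\omega\|^2)^{-\beta/2}\le C\delta^{2\gamma+2}.
\]
The histogram error from Appendix~\ref{app:hodges} is $o(\delta^{\gamma+1})$. Hence (G2) gives $Q(\delta)=\varsigma\chi(\gamma)\delta^{2\gamma}(1+O(\delta\log n))$ w.o.p., and likewise at $2\delta$. It follows that
\begin{equation}\label{eq:hyper}
|\hat\gamma-\gamma|+|\hat\varsigma-\varsigma|=O(\delta\log^2n)=O(\log^{-3}n).
\end{equation}
In particular, $r\sim N^{-1/\beta}$ and $\eta\sim r^\gamma\log^2n$ in every stage, and the selected kernel satisfies $\mathcal E_\gamma(\kappa)\le(1+1/M)v$ for large $n$.

\medskip\noindent\textbf{Step 2: Localization.} Let $m_i=\nabla A\circ\theta_i$, the regression function of $\phi(Y_{i,t})$. Take $1/n\le r\le\ell^{-c}$, and let $P$ be the polynomial for $\theta_i$ from Lemma~\ref{lem:gauss}(b). On $B(x,r)\cap\X$ we have $P-\theta_i(x)=O(r)$. Expand $\nabla A(\theta_i)$ to first order around $P$, and $\nabla A(P)$ to order $M$ around $\theta_i(x)$. This gives, on that set,
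\begin{equation}\label{eq:m}
m_i=P^*+I(\theta_i(x))(\theta_i-P)+O(r^{\gamma+1}\log n),
\end{equation}
where $P^*$ is a polynomial of degree at most $M^2$. In particular, $m_i-P^*=O(r^\gamma\log n)$.

We claim that w.o.p.\ the following holds after each stage and for every $x$: all optimal treatments are active, and every active $i$ satisfies
\begin{equation}\label{eq:inv}
\Delta_i(x)\le4\eta\qquad\text{and}\qquad\sup_{B(x,r)\cap\X}\|P_{i,x}-m_i\|\le Cr^\gamma\log n .
\end{equation}
Suppose the claim holds before a stage, and let $i$ be active at $x$. Since $\eta=o(r)$ and $\eta$ changes by a bounded factor between stages, Lemma~\ref{lem:geom}(b) provides a ball of radius $cr$ in $B(x,r)\cap\X$ on which $i$ is the only active treatment. All subjects in that ball receive $i$. In the first stage, every $K$th subject receives $i$ regardless of covariates, which serves the same purpose.

The ball contains a cube from a fixed grid with mesh of order $r$. Apply Bernstein's inequality to these cubes, using $Nr^d\ge\ell^c$. It shows that w.o.p., simultaneously in $x$, the fit uses at most $CNr^d$ subjects, and that over these subjects
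\[
\sum_sP(X_s)^2\ge cNr^d\sup_{B(x,r)}P^2
\]
for every scalar polynomial $P$ of degree at most $M^2$. Given the past and the covariates of the stage, the errors $\phi(Y_{i,s})-m_i(X_s)$ are independent, centered and bounded. Balls cut out only polynomially many subsets of the covariates. By Hoeffding's inequality, w.o.p.\ the projection of the error vector on the polynomials has Euclidean norm $O(\log n)$ for all these subsets. Hence
\[
P_{i,x}-P^*=O\big((r^\gamma+(Nr^d)^{-1/2})\log n\big)=O(r^\gamma\log n)\quad\text{on }B(x,r).
\]
This proves the second part of \eqref{eq:inv}. It implies $|\mu(\tilde\theta_i(x))-\mu(\theta_i(x))|\le\eta$ for large $n$, and the deactivation rule then gives the rest of the claim.

By \eqref{eq:inv} and Lemma~\ref{lem:geom}(a), any rule that assigns active treatments has $\Lambda_t\le C\eta^q$. The subjects $t\le n_1\log n$ therefore contribute at most
\[
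C\ell+C(n/\ell)^{1-q\gamma/\beta}\log^{2q+1}n=o(H_n)
\]
to $\mathcal L_n$.

\medskip\noindent\textbf{Step 3: The extrapolation error.} Condition on $\theta$ and on the first $n_1$ subjects. From now on, $r$ and $\eta$ refer to the last stage. Fix $t>n_1\log n$ and write $h=h_t$. Then $h=o(r)$, $r=hn^{o(1)}$ and $\eta=o(\bar\eta)$.

A suboptimal assignment at $y$ requires two active treatments $i<j$, one of them optimal, with $|\Delta_{ij}(y)|\le4\eta$. Consider such points that are within $r$ of $\partial\X$, or at which $|\Delta_{il}(y)|\le r$ for a third treatment $l$. By Lemma~\ref{lem:geom}(a), they contribute $O(\eta^qr)=o(h^{q\gamma})$ to $\Lambda_t$. At each of the other such points exactly $i$ and $j$ are active, and $y=x_u$ for some $x\in\Gamma^\circ$ and $|u|\le\bar\eta$. Fix one of them.

By \eqref{eq:inv}, $P_{i,y}$ is within $O(r^{4/3})$ of the linear Taylor polynomial of $m_i$ on $B(y,r)$. Its derivative at $y$ thus has error $O(r^{1/3})$. By Bernstein's inequality, $\tilde p(y)-p(y)=O(n^{-c})$ w.o.p., uniformly in these $y$. So the parameter values, density and direction used in \eqref{eq:est} are within $O(n^{-c})$ of $\theta^\circ_i(x)$, $p(x)$ and the direction of $\nabla\Delta^\circ_{ij}(x)$.

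Let $\W_{i,x}$ be \eqref{eq:W} with the latter values and the true $\gamma,\varsigma$. Define $\W_{j,x}$ analogously, with the opposite direction. The kernel \eqref{eq:W} is a smooth function of the matrix $(\varsigma tpI)^{1/\beta}$ and of $e$. Together with \eqref{eq:hyper}, this gives
\begin{equation}\label{eq:Wclose}
\int\|\tilde\W_i-\W_{i,x}\|=O(\log^{-2}n).
\end{equation}

On the support of $\tilde\W_i(\cdot-y)$, which lies in $B(y,Ch)$, treatment $i$ is better than all others by at least $ch>4\eta$. Every subject there receives $i$. The condition $\pi_s=i$ in \eqref{eq:est} is thus automatic, and $\hat\mu_i-\hat\mu_j$ is a constant plus a sum of i.i.d.\ terms.

We compute its mean. Write $\tilde g=\nabla\mu(\tilde\theta_i(y))$ and $\tilde I=I(\tilde\theta_i(y))$. By \eqref{eq:inv}, replacing the ratio $p(y+z)/\tilde p(y)$ by one causes an error $O(\eta n^{-c})=o(h^\gamma)$. Since $\tilde\W_i$ reproduces $P_{i,y}$, the mean of $\hat\mu_i$ is
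\[
\Big[\mu(\tilde\theta_i(y))+\tilde g'\tilde I^{-1}\big(m_i(y)-P_{i,y}(y)\big)\Big]+\tilde g'\tilde I^{-1}\Big[\int\tilde\W_i(z)m_i(y+z)dz-m_i(y)\Big]+o(h^\gamma).
\]
The first bracket is $\mu(\theta_i(y))+O(\eta^2)$. For the second term, use \eqref{eq:m} with radius $Ch$ and the fact that $\tilde\W_i$ commutes with $\tilde I=I(\theta_i(y))+O(\eta)$. The term equals
\[
\tilde g'\Big[\int\tilde\W_i(z)\theta_i(y+z)dz-\theta_i(y)\Big]+o(h^\gamma).
\]
We now make three replacements, each at a cost of $o(h^\gamma)$. First, replace $\tilde g$ and $\tilde\W_i$ by $\nabla\mu(\theta^\circ_i(x))$ and $\W_{i,x}$, using \eqref{eq:Wclose} and Lemma~\ref{lem:gauss}(b). Secondly, replace $\theta_i$ by $\zeta_i$, using Lemma~\ref{lem:gauss}(c). Thirdly, replace $y$ by $x$, using $\bar\eta\|\zeta\|_{C^1}=o(h^\gamma)$. We conclude that $\hat\mu_i-\hat\mu_j-\Delta_{ij}(y)$ has mean $B_x(\zeta)+o(h^\gamma)$, where
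\[
B_x(\zeta)=\sum_{l\in\{i,j\}}\pm\nabla\mu(\theta^\circ_l(x))'\Big[\int\W_{l,x}(z)\zeta_l(x+z)dz-\zeta_l(x)\Big].
\]
Here and below, the sign is $+$ for $i$ and $-$ for $j$.

For $l\in\{i,j\}$ and $m\le k$, let $\lambda_{lm}$, $z_{lm}$ and $w_{lm}$ be the eigenvalues, eigenvectors and bandwidths in $\W_{l,x}$. Put $g_{lm}=z_{lm}'\nabla\mu(\theta_l^\circ(x))$. The definitions give
\begin{equation}\label{eq:balance}
t\,p(x)\lambda_{lm}w_{lm}^d=\varsigma^{-1}w_{lm}^{-2\gamma}\qquad\text{and}\qquad v\varsigma\sum_{l,m}g_{lm}^2w_{lm}^{2\gamma}=\sigma^\circ(x)^2h^{2\gamma}.
\end{equation}
The conditional covariance of $\phi(Y_{l,s})$ is $I(\theta_l(X_s))$, and the two kernels have disjoint supports. Hence the variance of $\hat\mu_i-\hat\mu_j$ is $(1+o(1))s_x^2$, where $s_x^2=\varsigma\sum_{l,m}g_{lm}^2w_{lm}^{2\gamma}\int\kappa^2$. The summands are $O(h^{2\gamma})$. By the Berry--Esseen theorem, the normal approximation has error $O(h^\gamma)$.

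\medskip\noindent\textbf{Step 4: Integrating over the boundary.} The assignment at $x_u$ is suboptimal only if $\Delta_{ij}(x_u)$ lies between zero and minus the estimation error. The Berry--Esseen error contributes $O(\bar\eta^qh^\gamma)=o(h^{q\gamma})$ to the mean of $\Lambda_t$. We may therefore treat the estimation error as $B_x(\zeta)+s_xZ+o(h^\gamma)(1+|Z|)$. By \eqref{eq:lin}, the loss integrated over $u$ is then at most
\[
q^{-1}\big(|B_x(\zeta)+s_xZ|+o(h^\gamma)(1+|Z|)\big)^q.
\]
Lemma~\ref{lem:geom}(c) and Minkowski's inequality show that the conditional mean of $\Lambda_t$ is at most
\[
q^{-1}\big((1+o(1))F(\zeta)+o(h^\gamma)\big)^q,\qquad F(\zeta)=\Big(\int_{\Gamma^\circ}\E_Z|B_x(\zeta)+s_xZ|^q\,\nu^\circ(dx)\Big)^{1/q}.
\]

It remains to bound $F(\zeta)$ under $\Pi$. Fix a $2L$-regular $\theta^\circ$, a time $t$ and a kernel in $\mathcal K_M$. Then $F$ is a deterministic function, and $\zeta$ has its Gaussian law. The fields $z_{lm}'\zeta_l$ are independent, with spectral density at most $\varsigma\|\omega\|^{-\beta}$. By \eqref{eq:balance},
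\begin{equation}\label{eq:total}
\operatorname{Var}B_x(\zeta)+s_x^2\le\mathcal E_\gamma(\kappa)\,\varsigma\sum_{l,m}g_{lm}^2w_{lm}^{2\gamma}=\frac{\mathcal E_\gamma(\kappa)}v\,\sigma^\circ(x)^2h^{2\gamma}.
\end{equation}
Hence $q^{-1}\E F^q\le(\mathcal E_\gamma(\kappa)/v)^{q/2}c_q(\theta^\circ)h^{q\gamma}$. Since $\|\W_{l,x}(z)\|\le Ch^{-d}\mathbf 1\{\|z\|\le Ch\}$, Lemma~\ref{lem:gauss}(d) shows that $F$ is $O(h^\gamma n^{-c})$-Lipschitz along $\HH$. By (G2) and a union bound, w.o.p.\ we have $F\le(\E F^q)^{1/q}+o(h^\gamma)$ for all $t$ and all kernels in $\mathcal K_M$. Finally, $c_q(\theta^\circ)=c_q(\theta)+o(1)$ by Lemma~\ref{lem:geom}(d). Summing over $t$ proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: Combining.} The Borel--Cantelli lemma, \eqref{eq:goal} and Lemma~\ref{lem:generic} prove the statement for fixed $M$. Now take $L=M$. There is an $n_M$ such that, for $n\ge n_M$, for both $q$ and for all $M$-admissible parameters,
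\[
\Pi\big(\theta\text{ is $M$-regular and }\mathcal L_n/H_n>(1+1/M)c_q(\theta)+1/M\big)\le n^{-2}
\]
under $\pi^M$. Choose $n_M$ strictly increasing, and put $M(n)=M$ for $n_M\le n<n_{M+1}$ and $M(n)=2$ for $n<n_2$. Admissibility and regularity are preserved when $M$ increases. A second application of the Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $q$, $\eps\in(0,1/4)$ and an $L$ for which the parameters are admissible. Draw $\theta^\circ$ and $\zeta$, and run $\pi$ on $\theta=\theta^\circ+\zeta$. In Steps 1--3 we condition on a $2L$-regular $\theta^\circ$, fix $n/\ell\le t\le n$, and write $h=h_t$. Probabilities in these steps refer to the joint law of $\zeta$ and the data.

Let $\mathcal F_t$ be generated by the observations before time $t$ and the randomization up to time $t$. Call an assignment \emph{exploratory} if $\Delta^\circ_{\pi_s}(X_s)>h_n/\ell$. Let $\mathcal A_t\in\mathcal F_t$ be the event that at most $\ell h_n^{-\gamma-d}$ exploratory assignments occur before $t$. We shall prove that, w.o.p.,
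\begin{equation}\label{eq:claim}
\mathcal A_t\quad\text{implies}\quad\Lambda_t\ge\big((1-4\eps)c_q(\theta^\circ)-o(1)\big)h^{q\gamma}.
\end{equation}

\medskip\noindent\textbf{Step 1: From assignments to estimates.} Let $\Gamma'$ be the part of $\Gamma^\circ$ on which $\Delta^\circ_l\ge1/\log n$ for all treatments other than the two optimal ones. By Lemma~\ref{lem:geom}, $\nu^\circ(\Gamma^\circ\setminus\Gamma')=o(1)$, and the curves $\{x_u:|u|\le\bar\eta\}$, $x\in\Gamma'$, are disjoint. For $x\in\Gamma'$ with optimal treatments $i<j$, define the $\mathcal F_t$-measurable number
\[
\hat D_x=\int_{-\bar\eta}^{\bar\eta}\mathbf 1\{\pi_t(x_u)=i\}\,du-\bar\eta .
\]
Work on the event of Lemma~\ref{lem:gauss}(a). Write $D=D_x(\zeta)$, which is $o(\bar\eta)$, and let $\delta=o(h^\gamma)$ bound the error in \eqref{eq:lin}.

If $\hat D_x>D+\delta$, then $i$ is assigned on a subset of $\{u<-D-\delta\}$ of measure at least $\hat D_x-D-\delta$. There its loss is at least $|u+D+\delta|$. If $\hat D_x<D-\delta$, the symmetric statement holds for the set where $i$ is not assigned, because third treatments are worse than $j$ on the curve. In all cases, the loss integrated over $u$ is at least $(|\hat D_x-D|-\delta)_+^q/q$. By Lemma~\ref{lem:geom}(c),
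\begin{equation}\label{eq:reduction}
(q\Lambda_t)^{1/q}\ge(1-o(1))F(\zeta)-o(h^\gamma),\qquad F(\zeta)=\Big(\int_{\Gamma'}|\hat D_x-D_x(\zeta)|^q\nu^\circ(dx)\Big)^{1/q}.
\end{equation}

\medskip\noindent\textbf{Step 2: Posterior uncertainty at a boundary point.} Whatever the policy, the law of $\zeta$ given $\mathcal F_t$ has a density with respect to its prior that is proportional to
\begin{equation}\label{eq:post}
\exp\sum_{s<t}\Big[\zeta_{\pi_s}(X_s)'\phi(Y_{\pi_s,s})-A\big(\theta^\circ_{\pi_s}(X_s)+\zeta_{\pi_s}(X_s)\big)\Big].
\end{equation}
The following two $\mathcal F_t$-measurable events hold w.o.p. First, the event of Lemma~\ref{lem:gauss}(a) has posterior probability at least $1-1/n$; this follows from Markov's inequality. Secondly, in a partition of $\X$ into cubes of side about $h/\ell$, each cube contains $1+o(1)$ times its expected number of the points $X_1,\dots,X_{t-1}$. Assume these events and $\mathcal A_t$.

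Let $U(x)$ be the number of exploratory assignments before $t$ within distance $Ch$ of $x$. By Lemma~\ref{lem:geom}(a),
\[
h^{2\gamma}\int_{\Gamma^\circ}U\,d\nu^\circ\le Ch^{2\gamma+d-1}\,\ell\,h_n^{-\gamma-d}=h^{\gamma-1}n^{o(1)}\to0 .
\]
So $h^{2\gamma}U(x)=o(1)$ outside a set of $\nu^\circ$-measure $o(1)$. Fix $x\in\Gamma'$ outside that set.

We construct a least favorable direction. Let $g$ be as in Lemma~\ref{lem:filter}(a), and use the notation of \eqref{eq:balance}. Let $O_i$ and $O_j$ be orthogonal maps sending the directions of $\nabla\Delta^\circ_{ij}(x)$ and $-\nabla\Delta^\circ_{ij}(x)$, respectively, to the first unit vector. Put
\[
f_l(y)=\pm\frac{v\varsigma}{\sigma^\circ(x)h^\gamma}\sum_{m=1}^kg_{lm}\,w_{lm}^{2\gamma}\;g\Big(\frac{O_l(y-x)}{w_{lm}}\Big)z_{lm}\qquad\text{for }l\in\{i,j\},
\]
and $f_l=0$ otherwise. Then $f$ is supported in $B(x,Ch)$, we have $\|f\|_\infty=O(h^\gamma)$, and $D_x(f)=\sigma^\circ(x)h^\gamma$ by \eqref{eq:balance}. Let $E_l$ be the half-space on which $O_l(y-x)$ has positive first coordinate. Rescaling, and using $w_{lm}=o(\bar h)$ and \eqref{eq:balance}, we obtain
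\begin{align*}
\|f\|_\HH^2&=(1+o(1))\,v\,(2\pi)^{-d}\int\|\omega\|^\beta|\hat g|^2,\\
t\,p(x)\sum_{l\in\{i,j\}}\int_{E_l}f_l'\,I(\theta^\circ_l(x))\,f_l&=v\int_{u_1>0}g^2 .
\end{align*}
The sum of these two quantities is at most $1+\eps+o(1)$.

Under the prior, write $\zeta=\xi f+\zeta^\perp$, where $\xi\sim N(0,\|f\|_\HH^{-2})$ is independent of $\zeta^\perp$. By \eqref{eq:post}, given $\mathcal F_t$ and $\zeta^\perp$, the variable $\xi$ has a density $e^{-V}$ with
\begin{equation}\label{eq:curv}
V''(\xi)=\|f\|_\HH^2+\sum_{s<t}f_{\pi_s}(X_s)'\,I\big(\theta_{\pi_s}(X_s)\big)\,f_{\pi_s}(X_s),\qquad\theta=\theta^\circ+\zeta^\perp+\xi f.
\end{equation}
Since $I$ is bounded and $th^{2\gamma+d}=1$, we have $c\le V''\le C$ everywhere.

Now suppose $\zeta$ lies in the event of Lemma~\ref{lem:gauss}(a). Then $I(\theta_l)=I(\theta_l^\circ(x))+o(1)$ on the support of $f$. Exploratory assignments contribute $O(h^{2\gamma}U(x))=o(1)$ to \eqref{eq:curv}. A non-exploratory assignment of $l\in\{i,j\}$ in $B(x,Ch)$ lies within $o(h)$ of $E_l$, because $h_n/\ell=o(h)$ and $\theta^\circ$ is regular. Bound the sum over these assignments by the sum over all covariates in that region, and use the cube counts. This gives $V''(\xi)\le1+2\eps$ for large $n$.

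It follows that $\E[(V''(\xi)-1-2\eps)_+\mid\mathcal F_t]\le C/n$. By Markov's inequality, Lemma~\ref{lem:disp} applies to $\sqrt{1+2\eps}\,\xi$ for a set of $\zeta^\perp$ of posterior probability $1-o(1)$. Since $D_x(\zeta)=\xi\sigma^\circ(x)h^\gamma+D_x(\zeta^\perp)$, we conclude that, for large $n$,
\begin{equation}\label{eq:point}
\E\big[|\hat D_x-D_x(\zeta)|^q\mid\mathcal F_t\big]\ge(1-4\eps)\,\E|Z|^q\,\sigma^\circ(x)^qh^{q\gamma}.
\end{equation}

\medskip\noindent\textbf{Step 3: Concentration under the posterior.} Integrating \eqref{eq:point} gives
\[
q^{-1}\E[F^q\mid\mathcal F_t]\ge\big((1-4\eps)c_q(\theta^\circ)-o(1)\big)h^{q\gamma}.
\]
Given $\mathcal F_t$, the function $F$ is $O(h^\gamma n^{-c})$-Lipschitz along $\HH$, by Lemma~\ref{lem:gauss}(d). The density \eqref{eq:post} is log-concave and depends on finitely many evaluations of $\zeta$. Split $\zeta$ into its projection on the span of their representers in $\HH$ and the independent remainder. Apply (G3) to the coordinates of the projection in an orthonormal basis. The posterior is then the image of the prior under a map that is $1$-Lipschitz along $\HH$, so (G2) also holds under the posterior. Hence $F\ge\E[F^q\mid\mathcal F_t]^{1/q}-o(h^\gamma)$ w.o.p. Together with \eqref{eq:reduction}, this proves \eqref{eq:claim}.

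\medskip\noindent\textbf{Step 4: Passing to a fixed instance.} Let $\mathcal B$ be the event that $\theta^\circ$ is $2L$-regular and \eqref{eq:claim} fails for some $t\in[n/\ell,n]$. Then $\P(\mathcal B)=O(n^{-3})$. So, outside a set of pairs $(\theta^\circ,\zeta)$ of probability $O(n^{-2})$, we have $\P(\mathcal B\mid\theta^\circ,\zeta)\le1/n$ and the event of Lemma~\ref{lem:gauss}(a) holds. Fix such a pair for which $\theta$ is $L$-regular. Given the pair, the data have their law under $\theta$. We claim that
\begin{equation}\label{eq:final}
\mathcal L_n\ge\big((1-4\eps)c_q(\theta)-o(1)\big)H_n .
\end{equation}
Since $c_q(\theta)\le C$, we may assume $\mathcal L_n\le CH_n$. Each exploratory assignment has true loss at least $h_n/(2\ell)$. The expected number of such assignments is therefore $O(h_n^{-\gamma-d})$ if $q=1$, and $O(\ell h_n^{-1-d})$ if $q=2$. In both cases it is $o(\ell h_n^{-\gamma-d})$. Thus, with probability $1-o(1)$, all events $\mathcal A_t$ occur and $\mathcal B$ does not. Summing \eqref{eq:claim} over $t\ge n/\ell$ and using Lemma~\ref{lem:geom}(d) gives \eqref{eq:final}.

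Inequality \eqref{eq:final} involves only $\theta$. The set of $L$-regular instances that violate it therefore has $\Pi$-measure $O(n^{-2})$. Apply the Borel--Cantelli lemma, let $\eps\downarrow0$ and $L\to\infty$ along sequences, and use Lemma~\ref{lem:generic}. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Use the last statement of Lemma~\ref{lem:filter} in both proofs.

In the upper bound, Phases 1 and 2 are unchanged. The sums in \eqref{eq:est} now run over all subjects, so no restriction on the supports of the kernels is needed. Conditional independence of the potential outcomes replaces disjointness of the supports in the variance calculation.

In the lower bound, \eqref{eq:post} and \eqref{eq:curv} contain a term for every treatment and every subject. The posterior density is still log-concave. With $E_l$ replaced by $\R^d$, the cube counts give $V''\le1+2\eps$ directly.

All other steps are identical, with $\rho v$ in place of $v$. This multiplies $\sigma^2$ by $\rho$. \qed

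\begin{thebibliography}{99}
\bibitem[Bastani et al.(2021)]{BBK} \textsc{Bastani, H., M. Bayati, and K. Khosravi} (2021): ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Science}, 67, 1329--1349.
\bibitem[Caffarelli(2000)]{Ca} \textsc{Caffarelli, L. A.} (2000): ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Communications in Mathematical Physics}, 214, 547--563.
\bibitem[Gin\'e and Nickl(2016)]{GN} \textsc{Gin\'e, E. and R. Nickl} (2016): \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}, Cambridge University Press.
\bibitem[Goldenshluger and Zeevi(2013)]{GZ} \textsc{Goldenshluger, A. and A. Zeevi} (2013): ``A linear response bandit problem,'' \emph{Stochastic Systems}, 3, 230--261.
\bibitem[Guo et al.(2005)]{GSV} \textsc{Guo, D., S. Shamai, and S. Verd\'u} (2005): ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Transactions on Information Theory}, 51, 1261--1282.
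\bibitem[Gur et al.(2022)]{GMW} \textsc{Gur, Y., A. Momeni, and S. Wager} (2022): ``Smoothness-adaptive contextual bandits,'' \emph{Operations Research}, 70, 3198--3216.
\bibitem[Hahn et al.(2001)]{HTV} \textsc{Hahn, J., P. Todd, and W. van der Klaauw} (2001): ``Identification and estimation of treatment effects with a regression-discontinuity design,'' \emph{Econometrica}, 69, 201--209.
\bibitem[Hao et al.(2020)]{HLS} \textsc{Hao, B., T. Lattimore, and C. Szepesv\'ari} (2020): ``Adaptive exploration in linear contextual bandit,'' \emph{Proceedings of AISTATS}.
\bibitem[Hu et al.(2022)]{HKM} \textsc{Hu, Y., N. Kallus, and X. Mao} (2022): ``Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes,'' \emph{Operations Research}, 70, 3261--3281.
\bibitem[Istas and Lang(1997)]{IL} \textsc{Istas, J. and G. Lang} (1997): ``Quadratic variations and estimation of the local H\"older index of a Gaussian process,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33, 407--436.
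\bibitem[Kock et al.(2020)]{KPV} \textsc{Kock, A. B., D. Preinerstorfer, and B. Veliyev} (2020): ``Functional sequential treatment allocation with covariates,'' arXiv:2001.10996.
\bibitem[Krause and Ong(2011)]{KO} \textsc{Krause, A. and C. S. Ong} (2011): ``Contextual Gaussian process bandit optimization,'' \emph{Advances in Neural Information Processing Systems 24}.
\bibitem[Lai and Robbins(1985)]{LR} \textsc{Lai, T. L. and H. Robbins} (1985): ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, 6, 4--22.
\bibitem[Le Cam(1953)]{LC} \textsc{Le Cam, L.} (1953): ``On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates,'' \emph{University of California Publications in Statistics}, 1, 277--330.
\bibitem[Ma and Cai(2026)]{MC} \textsc{Ma, W. and T. T. Cai} (2026): ``Nonparametric bandits with single-index rewards: Optimality and adaptivity,'' arXiv:2512.24669.
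\bibitem[Perchet and Rigollet(2013)]{PR} \textsc{Perchet, V. and P. Rigollet} (2013): ``The multi-armed bandit problem with covariates,'' \emph{Annals of Statistics}, 41, 693--721.
\bibitem[Potfer and Perchet(2026)]{PP} \textsc{Potfer, M. and V. Perchet} (2026): ``Instance-dependent stochastic Lipschitz bandit,'' arXiv:2605.29748.
\bibitem[Rigollet and Zeevi(2010)]{RZ} \textsc{Rigollet, P. and A. Zeevi} (2010): ``Nonparametric bandits with covariates,'' \emph{Proceedings of COLT}.
\bibitem[Rissanen(1986)]{Ri} \textsc{Rissanen, J.} (1986): ``Stochastic complexity and modeling,'' \emph{Annals of Statistics}, 14, 1080--1100.
\bibitem[Stein(1999)]{St} \textsc{Stein, M. L.} (1999): \emph{Interpolation of Spatial Data: Some Theory for Kriging}, Springer.
\bibitem[Woodroofe(1979)]{W} \textsc{Woodroofe, M.} (1979): ``A one-armed bandit problem with a concomitant variable,'' \emph{Journal of the American Statistical Association}, 74, 799--806.
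\bibitem[Yovits and Jackson(1955)]{YJ} \textsc{Yovits, M. C. and J. L. Jackson} (1955): ``Linear filter optimization with game theory considerations,'' \emph{IRE National Convention Record}, Part 4, 193--199.
\end{thebibliography}

\end{document}
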